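\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cn}{\mathbb{C}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Fnorm}[1]{\left\lVert #1\right\rVert_{\mathrm{F}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\title{Optimality of the Complex SVD in Symplectic\\ Model Order Reduction: A Proof by Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symplectic model order reduction replaces a large Hamiltonian system by a small one. The basis for the reduction can be fitted to data with the Proper Symplectic Decomposition (PSD). Buchfink, Bhatt and Haasdonk proved that, among orthonormal symplectic bases, the PSD is solved by the Complex SVD and is equivalent to a Proper Orthogonal Decomposition (POD) of the data together with a rotated copy. We give a short proof of both statements by comparing subspaces instead of bases. The PSD and the Complex SVD minimize the same distance over the same subspaces. The POD functional is invariant under multiplication by $\ii$, so its unique minimizer is one of these subspaces. Neither a pairing of singular vectors nor an expansion of the error into real and imaginary parts is needed.
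\end{abstract}

\section{Introduction}

Discretized wave and elasticity problems lead to Hamiltonian systems that are too large to be solved for many parameters. Symplectic model order reduction (MOR) \cite{PM} projects such a system with a symplectic reduced-order basis (ROB), which keeps the Hamiltonian form. The Proper Symplectic Decomposition (PSD) asks for the symplectic ROB with the least projection error on a given snapshot matrix $X$.

Peng and Mohseni \cite{PM} proposed the Complex SVD as an approximate solution. Buchfink, Bhatt and Haasdonk \cite[Propositions 6 and 8]{BBH} proved the theorem that concerns us here. It has two parts: the Complex SVD is optimal among all symplectic, orthonormal ROBs, and, given a gap in the singular values, this restricted PSD is equivalent to the Proper Orthogonal Decomposition (POD) of $Y=[X\ \ \J X]$, where $\J$ is the Poisson matrix.

Their proof, which is reviewed in \cite[Section 4.1]{HPR}, determines the block form of the admissible bases, arranges the singular vectors of $Y$ in pairs and compares two traces. It then invokes \cite[Theorem 4.5]{PM}, which converts a complex SVD into a real one. The shortest route to the first part that we know of is contained in the work of Herkert et al.\ \cite[Eq.~(7)]{HBHRF}, see also \cite[Remark 3]{HHF}. Starting from the block form, they multiply out the real projection error and reassemble it as a complex one. That identity does not by itself give the second part.

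The present paper proves both parts from a single function, the squared distance $d(\cL)$ of the snapshots from a subspace $\cL$. Both errors in the identity of \cite{HBHRF} equal $d(\cL)$, so nothing has to be multiplied out. The POD of $Y$ minimizes $d(\cL)+d(\J\cL)$, which does not change when $\cL$ is replaced by $\J\cL$. A unique minimizer therefore satisfies $\cL=\J\cL$. This observation takes the place of the pairing, the trace computation and the appeal to \cite{PM}. The principle that POD subspaces inherit the symmetries of the data is classical \cite{Sirovich,LM}, and the same symmetry underlies the pairing in \cite{BBH}. Our contribution is the shorter argument; the results are those of \cite{BBH}. The only theorem used beyond elementary linear algebra is the spectral theorem.

Section~\ref{sec:mor} fixes the notation and relates symplectic, orthonormal ROBs to complex subspaces. Section~\ref{sec:psd} proves the theorem and then briefly recovers the other approximation results of \cite{BBH}. An example in Section~\ref{sec:ex} explains the form of the statement, and Section~\ref{sec:end} concludes.

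\section{Symplectic model reduction}\label{sec:mor}

\subsection{Symplectic bases and projections}

Let $1\le k\le n$. We write
\[
 \J_{2m}=\begin{bmatrix}0&I_m\\-I_m&0\end{bmatrix},\qquad \J=\J_{2n},\qquad\text{so that}\quad \J\T=\J^{-1}=-\J .
\]

\begin{Definition}[Symplectic ROB]
A matrix $V\in\R^{2n\times2k}$ is symplectic if $V\T\J V=\J_{2k}$, and orthonormal if $V\T V=I_{2k}$. The symplectic inverse of a symplectic $V$ is $V^+=\J_{2k}\T V\T\J$.
\end{Definition}

Since $V^+V=I_{2k}$, the matrix $VV^+$ is a projection onto the column span of $V$, in general an oblique one. Symplectic MOR inserts $x\approx Vz$ into $\dot x=\J\nabla\mathcal H(x)$ and multiplies by $V^+$. The outcome is the Hamiltonian system $\dot z=\J_{2k}\nabla(\mathcal H\circ V)(z)$, see \cite{PM}.

\subsection{The phase space as a complex vector space}

We identify $x=[q;p]\in\R^{2n}$ with $q+\ii p\in\Cn^n$. This preserves distances, multiplication by $\ii$ becomes the matrix $\J\T$, and the Hermitian inner product reads
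\begin{equation}\label{eq:herm}
 (q+\ii p)^*(q'+\ii p')=x\T x'+\ii\,x\T\J x'.
\end{equation}
A real subspace $\cL$ is thus a \emph{complex subspace} exactly if $\J\cL=\cL$. For $U\in\Cn^{n\times k}$, we set
\[
 V_U=[E\ \ \J\T E]\in\R^{2n\times2k},\qquad E=\begin{bmatrix}\operatorname{Re}U\\ \operatorname{Im}U\end{bmatrix}.
\]
The columns of $V_U$ are those of $U$ and $\ii U$, so their real span is the complex span of $U$.

The next proposition is the rectangular version of $\mathrm O(2n)\cap\mathrm{Sp}(2n)=\mathrm U(n)$. It is known from \cite[Lemmas 4.2 and 4.3]{PM} and \cite[Proposition 4]{BBH}, and we prove it directly.

\begin{Proposition}[Symplectic, orthonormal ROBs span complex subspaces]\label{prop:complex}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $V$ is symplectic and orthonormal, its span is a complex subspace and $VV^+$ is the orthogonal projection onto it.
\item If $U^*U=I_k$, then $V_U$ is symplectic and orthonormal.
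\end{enumerate}
\end{Proposition}

\begin{proof}
(i) The orthogonal projection $VV\T$ maps $\J V$ to $V\J_{2k}$, and both matrices have columns of length one. An orthogonal projection fixes every vector whose length it preserves, so $\J V=V\J_{2k}$. Hence the span is complex, and $V^+=(V\J_{2k})\T\J=(\J V)\T\J=V\T$.

(ii) By \eqref{eq:herm}, $E\T E=I_k$ and $E\T\J E=0$, so $V_U$ is orthonormal. Multiplying $\J V_U=[\J E\ \ E]=V_U\J_{2k}$ by $V_U\T$ shows that it is symplectic.
\end{proof}

\section{Basis generation with the Proper Symplectic Decomposition}\label{sec:psd}

Let $X=[x_1,\dots,x_m]\in\R^{2n\times m}$ be any snapshot matrix. Let $C\in\Cn^{n\times m}$ have the same columns, read as complex vectors, and let $Y=[X\ \ \J X]$. The singular values $\sigma_1(Y)\ge\sigma_2(Y)\ge\dots$ are continued by zeros.

\subsection{Orthonormal symplectic bases}

\begin{Definition}[Three basis generation problems]
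The orthonormal PSD, the Complex SVD and the POD of $Y$ are, in this order, the problems
\begin{align}
 &\min_{V\in\R^{2n\times2k}}\Fnorm{X-VV^+X}^2&&\text{subject to}\quad V\T\J V=\J_{2k},\quad V\T V=I_{2k},\label{eq:P}\\
 &\min_{U\in\Cn^{n\times k}}\Fnorm{C-UU^*C}^2&&\text{subject to}\quad U^*U=I_k,\label{eq:C}\\
 &\min_{W\in\R^{2n\times2k}}\Fnorm{Y-WW\T Y}^2&&\text{subject to}\quad W\T W=I_{2k}.\label{eq:Y}
\end{align}
The Complex SVD returns the ROB $V_U$ for a solution $U$ of \eqref{eq:C}. An optimal subspace of a problem is the column span of one of its solutions, taken over $\Cn$ in the case of \eqref{eq:C}.
\end{Definition}

All three minima exist by compactness. About the POD we need only the classical fact that a gap makes its optimal subspace unique, which holds for any matrix in place of $Y$. We include the standard argument, cf.\ \cite{EY,Fan}.

\begin{Proposition}[Optimal subspace of the POD]\label{prop:pod}
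Let $w_1,\dots,w_{2n}$ be an orthonormal eigenbasis of $YY\T$ with eigenvalues $\lambda_j=\sigma_j(Y)^2$. Then $\spn(w_1,\dots,w_{2k})$ is an optimal subspace of \eqref{eq:Y}. It is the only one if $\lambda_{2k}>\lambda_{2k+1}$.
\end{Proposition}

\begin{proof}
For orthonormal $W$, the numbers $t_j=\lVert W\T w_j\rVert_2^2$ lie in $[0,1]$ and sum to $2k$. Thus $\delta:=\sum_{j\le2k}(1-t_j)=\sum_{j>2k}t_j\ge0$, and
\[
 \Fnorm{Y-WW\T Y}^2=\sum_{j=1}^{2n}\lambda_j(1-t_j)\ \ge\ \sum_{j>2k}\lambda_j+(\lambda_{2k}-\lambda_{2k+1})\,\delta .
\]
We have $\delta=0$ exactly if $W$ spans $\spn(w_1,\dots,w_{2k})$, and in that case equality holds.
\end{proof}

We can now prove the theorem of Buchfink, Bhatt and Haasdonk.

\begin{Proposition}[Main theorem: optimality of the Complex SVD]\label{prop:main}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Problems \eqref{eq:P} and \eqref{eq:C} have the same minimum and the same optimal subspaces. Every ROB returned by the Complex SVD solves \eqref{eq:P}.
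\item If $\sigma_{2k}(Y)>\sigma_{2k+1}(Y)$, then \eqref{eq:P}, \eqref{eq:C} and \eqref{eq:Y} have one and the same optimal subspace. Every solution of \eqref{eq:P} solves \eqref{eq:Y}, and every solution of \eqref{eq:Y} solves \eqref{eq:P} after an orthogonal change of basis.
\end{enumerate}
\end{Proposition}

\begin{proof}
For a subspace $\cL\subset\R^{2n}$ of real dimension $2k$, put
\[
 d(\cL)=\sum_{j=1}^m\dist(x_j,\cL)^2 .
\]

(i) Both $UU^*$ and, by Proposition~\ref{prop:complex}, $VV^+$ send each snapshot to its nearest point in the span of the basis. So both objectives are $d$, evaluated at that span. The admissible $U$ span exactly the complex subspaces of real dimension $2k$. By Proposition~\ref{prop:complex}, so do the admissible $V$, and $V_U$ is admissible with the same span as $U$.

(ii) Since $\J$ is an isometry with $\J^2=-I_{2n}$, we have $\dist(\J x,\cL)=\dist(x,\J\cL)$. The objective of \eqref{eq:Y} at a basis of $\cL$ is therefore
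\[
 g(\cL)=d(\cL)+d(\J\cL)=g(\J\cL).
\]
By Proposition~\ref{prop:pod}, $g$ has a unique minimizer $\cL_*$. As $\J\cL_*$ is also a minimizer, $\J\cL_*=\cL_*$, that is, $\cL_*$ is complex. Every other complex subspace $\cL$ of this dimension satisfies
\[
 2d(\cL)=g(\cL)>g(\cL_*)=2d(\cL_*).
\]
Hence the solutions of each of the three problems are precisely its admissible bases of $\cL_*$. Any two real orthonormal bases of $\cL_*$ differ by an orthogonal matrix.
\end{proof}

This completes the proof of the main theorem. Since it never selects singular vectors in pairs, multiplicities among the leading singular values need no attention. The rest of the section contains supplements.

\begin{Remark}[The case without a gap]\label{rem:nogap}
The identity $g=2d$ on complex subspaces does not use the gap. Moreover, $g$ always has a complex minimizer. Indeed, \eqref{eq:herm} gives
\[
 YY\T y=\sum_{j=1}^m\bigl(x_j\T y+\ii\,x_j\T\J y\bigr)\,x_j=CC^*y\qquad\text{for all }y\in\R^{2n}=\Cn^n .
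\]
An ordered unitary eigenbasis $u_1,\dots,u_n$ of $CC^*$ thus yields the ordered orthonormal eigenbasis $u_1,\ii u_1,\dots,u_n,\ii u_n$ of $YY\T$, as in the proof of \cite[Theorem 4.5]{PM}, and Proposition~\ref{prop:pod} applies. Consequently, for every $X$, the solutions of \eqref{eq:P} are exactly the symplectic solutions of \eqref{eq:Y}, and the minimum of \eqref{eq:P} is $\frac12\sum_{j>2k}\sigma_j(Y)^2=\sum_{j>k}\sigma_j(C)^2$.
\end{Remark}

\subsection{Non-orthonormal symplectic bases}

The non-orthonormal ROB of \cite{BBH} is defined from a given SVD-like decomposition of $X$ in the sense of Xu \cite{Xu}. This consists of a symplectic $S=[s_1,\dots,s_{2n}]\in\R^{2n\times2n}$, an orthogonal $Q\in\R^{m\times m}$, integers $a,b\ge0$ with $a+b\le n$, and numbers $\tau_1,\dots,\tau_a>0$ such that
\begin{equation}\label{eq:xu}
 XQ\T=[\tau_1s_1,\dots,\tau_as_a,\ s_{a+1},\dots,s_{a+b},\ \tau_1s_{n+1},\dots,\tau_as_{n+a},\ 0,\dots,0].
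\end{equation}
The weighted symplectic singular values $\rho_j$ are given by $\rho_j^2=\tau_j^2(\lVert s_j\rVert_2^2+\lVert s_{n+j}\rVert_2^2)$ for $j\le a$ and $\rho_j^2=\lVert s_j\rVert_2^2$ for $a<j\le a+b$. The argument of \cite{BBH} for the projection error becomes short when it is read column by column.

\begin{Proposition}[{Error of the SVD-like basis \cite[Proposition 11]{BBH}}]
Let $\mathcal I=\{i_1,\dots,i_k\}$ be a $k$-element subset of $\{1,\dots,a+b\}$. Then $V=[s_{i_1},\dots,s_{i_k},s_{n+i_1},\dots,s_{n+i_k}]$ is symplectic and
\[
 \Fnorm{X-VV^+X}^2=\sum_{j\in\{1,\dots,a+b\}\setminus\mathcal I}\rho_j^2 .
\]
\end{Proposition}

\begin{proof}
The entries of $S\T\J S=\J$ show that $V$ is symplectic and that $V\T\J s=0$ for every column $s$ of $S$ that was not selected. So $I_{2n}-VV^+$ annihilates the selected columns and fixes the others. Apply it to \eqref{eq:xu} and sum the squared column norms. The factor $Q\T$ does not affect the Frobenius norm.
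\end{proof}

\subsection{Comparison of orthonormal and non-orthonormal ROBs}

Two bounds in \cite{BBH} say that doubling the basis size compensates for the constraints in \eqref{eq:P}. They are derived there from an orthogonal SR decomposition. In terms of subspaces, it suffices to take a complex span.

\begin{Corollary}[Doubling the basis size]
If $B\in\R^{2n\times m}$ has rank at most $k$, then the minimum of \eqref{eq:P} is at most $\Fnorm{X-B}^2$.
\end{Corollary}

\begin{proof}
The columns of $B$ lie in the span of $k$ vectors, hence in a complex subspace $\cL$ of complex dimension $k$. The minimum of \eqref{eq:P} is at most $d(\cL)\le\Fnorm{X-B}^2$.
\end{proof}

Taking for $B$ the POD approximation of $X$ with $k$ basis vectors gives \cite[Proposition 13]{BBH}. Taking $B=VV^+X$ for any symplectic $V$ with $k=2\ell$ columns gives \cite[Proposition 14]{BBH}.

\section{An example}\label{sec:ex}

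Let $n=2$, $k=1$ and $X=[\alpha e_1,\ \beta e_2]$, where $\alpha\ge\beta>0$ and $e_1,\dots,e_4$ are the unit vectors of $\R^4$. Then $YY\T=\diag(\alpha^2,\beta^2,\alpha^2,\beta^2)$.

For $\alpha>\beta$, the common optimal subspace is $\spn(e_1,e_3)$. The basis $[e_1,e_3]$ solves both \eqref{eq:P} and \eqref{eq:Y}, whereas $[e_3,e_1]$ solves \eqref{eq:Y} and is not symplectic. The equivalence of the two problems can therefore hold only up to a change of basis.

For $\alpha=\beta$, every plane is optimal for \eqref{eq:Y}. This includes $\spn(e_1,e_2)$, on which the symplectic form vanishes and which has no symplectic basis. The gap in Proposition~\ref{prop:main}(ii) can therefore not be dropped.

\section{Summary and conclusions}\label{sec:end}

We reproved the optimality of the Complex SVD among symplectic, orthonormal ROBs and its equivalence with the POD of $[X\ \ \J X]$, under the hypotheses of \cite{BBH}. The orthonormal PSD and the Complex SVD both minimize $d(\cL)$ subject to $\J\cL=\cL$. The POD minimizes $d(\cL)+d(\J\cL)$ without this constraint, and uniqueness forces its minimizer to satisfy it.

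The argument depends on the symplectic projection being orthogonal. For a general symplectic ROB, the projection error can exceed $d(\cL)$, and we make no claim about the global optimum of the PSD in that larger class.

\end{document}
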